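# Toughness and the Limits of Balanced Graph Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partitions of a connected node-weighted graph into connected parts of weight in $[\lambda,c\lambda)$, where one part may be lighter and $\lambda$ is at least the largest node weight. Borndörfer, Elijazyfer, and Schwartz obtain $c=\Delta$ from a spanning tree of maximum degree $\Delta$, and $c=2$ on line graphs. For every connected graph with at least three vertices, we determine the smallest $c$ that works for all weights and all such $\lambda$. It is the least integer $c\ge2$ such that deleting any vertex set $S$ leaves at most $(c-1)|S|+1$ components, and a polynomial-time algorithm attains it. In particular, on no graph can the bound from a best spanning tree be lowered by more than one.

We also answer the question of these authors on repeatedly splitting the heaviest tree. For the min-max objective and $\Delta\ge3$, this second stage lowers their approximation ratio from $\Delta$ to exactly $1+\lfloor\Delta^2/4\rfloor/(\Delta-1)$. No method that only cuts edges of a minimum degree spanning tree does better.

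## 1 Introduction

A common way to divide a weighted graph into $k$ connected parts of similar weight is to fix a target weight $\lambda$ and split off parts that do not exceed it by much. Borndörfer, Elijazyfer, and Schwartz [BES19] formalize this with $[\lambda,c\lambda)$-partitions. For suitable $\lambda$, these yield $c$-approximations for the *connected-vertex-partition problem* (CVP), in which one either minimizes the heaviest part or maximizes the lightest part.

If no vertex weighs more than $\lambda$, their tree algorithm achieves $c=\Delta$, where $\Delta$ is the maximum degree of a spanning tree. Line graphs have spanning trees with $\Delta\le 3$, and for them a separate argument gives $c=2$. This raises the question of which graphs allow such a gain, and how large it can be.

We answer both questions. For a connected graph $G$ with at least three vertices, let $\tau(G)$ be the least integer $c\ge2$ such that $G-S$ has at most $(c-1)|S|+1$ components for every vertex set $S$. On every such graph and for every $c<\tau(G)$, we construct weights that rule out a $[\lambda,c\lambda)$-partition. We match this lower bound with a polynomial-time algorithm. If $\Delta^*$ is the smallest maximum degree of a spanning tree, then $\tau(G)$ equals $\Delta^*$ or $\Delta^*-1$. The gain of one found for line graphs is therefore the largest possible.

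The same number governs partitions into exactly $k$ parts. We show that some *optimal* solution of the max-min CVP has no part heavier than $\tau(G)$ times the larger of its lightest part and the heaviest vertex. This is an existence result, and its factor is again best possible on every graph.

Finally, [BES19] leave open whether their min-max bound improves if the heaviest tree is split repeatedly in a second stage. We show that it drops to roughly $\Delta/4$, and we give matching examples for $\Delta\ge3$. For the max-min objective, no other way of cutting the tree improves the ratio $\Delta$.

**Table 1:** Summary of results, where $\rho(\Delta)=1+\lfloor\Delta^2/4\rfloor/(\Delta-1)$.

| | known | this paper |
|---|---|---|
| factor $c$ valid for all weights and all $\lambda\ge w_{\max}$ | $\Delta^*$ [BES19]; $d$ on $K_{1,d+1}$-free graphs [Bor+21] | exactly $\tau(G)$, for each $G$ |
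| min-max CVP by cutting a spanning tree of maximum degree $\Delta\ge3$ | $\Delta$ [BES19] | exactly $\rho(\Delta)$ |
| max-min CVP by cutting such a tree, if $w_{\max}\le\frac{w(G)}{\Delta k}$ | $\Delta$, tight for one algorithm [BES19] | $\Delta$, tight for all algorithms |

Section 2 fixes the notation and discusses earlier work. Section 3 proves the lower bound $\tau(G)$ and the matching upper bounds. Section 4 analyzes the second stage.

## 2 Problem formulation

**Problem formulation** Throughout, $G=(V,E)$ is a connected graph with $n\ge3$ vertices and weights $w:V\to\mathbb R_{>0}$. In statements about running time, all numbers are rational. We write $w(U)$ for the total weight of $U\subseteq V$, set $w(G):=w(V)$, and let $w_{\max}$ be the largest node weight.

A nonempty vertex set is *connected* if it induces a connected subgraph. Two disjoint sets are *adjacent* if an edge joins them. A *connected $k$-partition* is a partition of $V$ into $k$ connected sets. Since $G$ is connected, any $k$ disjoint connected sets can be enlarged to a connected $k$-partition.

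Let $1\le k\le n$. The *min-max CVP* asks for a connected partition into at most $k$ parts whose heaviest part is as light as possible. We denote its optimal value by $W^*$. The *max-min CVP* asks for a connected $k$-partition whose lightest part is as heavy as possible. We denote its optimal value by $\mu$. Clearly
$$\mu\le \tfrac{w(G)}k\le W^*\qquad\text{and}\qquad w_{\max}\le W^*.$$

The number of components of a graph $F$ is $\operatorname{comp}(F)$. The graph $G$ is *1-tough* if $\operatorname{comp}(G-S)\le|S|$ for all nonempty $S\subseteq V$. It is *$K_{1,d}$-free* if it has no induced $K_{1,d}$.

**Related work** Our starting point is [BES19]. Borndörfer et al. [Bor+21] extend the line graph argument given there to $K_{1,d+1}$-free graphs with $d\ge2$. They obtain $[\lambda,d\lambda)$-partitions and $d$-approximations for both objectives. The existence of the partitions in both papers is a special case of our Theorem 9, although their algorithms are faster.

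Chu, Wu, and Chao [CWC13] partition the edges of a graph into $k$ connected parts whose weights differ by a factor of at most two, provided that $w_{\max}\le w(G)/(2k)$. This is a statement about line graphs. We extend the existence of such a partition to all graphs with $\tau(G)=2$, and show that it can be chosen max-min optimal.

For general graphs, Casel et al. [Cas+21] give 3-approximations for both objectives. Their balanced crown decomposition consists of a separator, light components behind it, and a partition of the remaining graph into connected parts of weight in $[\lambda,3\lambda)$. We adopt their idea of exposing a separator when a partition cannot be improved. In our decomposition the components behind the separator need not be light. Instead they have a matching structure, which lets us reach the factor 2. As approximation ratios, our min-max bounds are below 3 only when $\tau(G)\le6$. Our lower bounds concern the existence of partitions and are not inapproximability results for the CVP.

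Our tools are the Gallai–Edmonds theorem (see [LP86]) and a theorem of Win [Win89] on spanning trees. The assignment step in Lemma 8 follows the pattern of the star factor theorem of Las Vergnas [Las78] and of Amahashi and Kano [AK82], which concerns unweighted partitions into stars of bounded size.

## 3 The best factor for every graph

In this section we determine how far the factor $\Delta$ can be lowered on a given graph. We first recall the central notion of [BES19] and introduce our parameter.

**Definition 1.** *Let $\lambda>0$ and $c>1$. A connected partition of $V$ is a* $[\lambda,c\lambda)$-partition *if all parts weigh less than $c\lambda$ and at most one part weighs less than $\lambda$.*

**Definition 2.** *The number $\tau=\tau(G)$ is the least integer $c\ge2$ such that*
$$\operatorname{comp}(G-S)\le(c-1)|S|+1\qquad\text{for all }S\subseteq V.\tag{1}$$

**Proposition 3.**

*a) If $G$ is $K_{1,d+1}$-free with $d\ge2$, then $\tau\le d$. If $G$ is 1-tough, then $\tau=2$.*

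*b) $\Delta^*-1\le\tau\le\Delta^*$.*

*Proof.* a) Delete the vertices of $S$ one at a time. In a $K_{1,d+1}$-free graph, each deletion replaces one component by at most $d$ components. The second claim is immediate.

b) A spanning tree $T$ of maximum degree $\Delta^*\ge2$ is $K_{1,\Delta^*+1}$-free, and $\operatorname{comp}(G-S)\le\operatorname{comp}(T-S)$. Hence $\tau\le\Delta^*$.

Win's theorem [Win89] states that, for an integer $d\ge3$, a connected graph with $\operatorname{comp}(G-S)\le(d-2)|S|+2$ for all $S$ has a spanning tree of maximum degree at most $d$. By (1), it applies with $d=\tau+1$. □

Both values in b) occur. Trees have $\tau=\Delta^*$, while a triangle with a pendant vertex at each corner has $\tau=2$ and $\Delta^*=3$.

### 3.1 A lower bound on every graph

A set $S$ with many components forces some part to collect many of them.

**Theorem 4.** *For every $G$ and every real $c$ with $1<c<\tau(G)$, there are weights $w$, a number $\lambda\ge w_{\max}$, and an integer $k\le n$ such that*

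*a) $G$ has no $[\lambda,c\lambda)$-partition,*

*b) every connected $k$-partition has a part heavier than $c\max\{\mu,w_{\max}\}$.*

*Proof.* If $\tau=2$, mark any three vertices and let $k:=2$. If $\tau\ge3$, then (1) fails for $\tau-1$, so some set $S$ satisfies
$$\operatorname{comp}(G-S)\ge(\tau-2)|S|+2.\tag{2}$$
This set is nonempty because $G$ is connected. Mark all vertices of $S$, mark one vertex in each of $(\tau-2)|S|+2$ components of $G-S$, and let $k:=|S|+1$.

Choose $\varepsilon\in(0,1)$ such that $\lambda:=1+2\varepsilon$ satisfies $c\lambda<\tau$. Marked vertices get weight 1. The other vertices get positive weights of total at most $\varepsilon$.

Consider a connected partition in which every part contains at most $\tau-1$ marked vertices. We claim that it has more than $k$ parts, and that at least two of them weigh less than $\lambda$. This is clear for $\tau=2$. For $\tau\ge3$, let $p\le|S|$ be the number of parts that meet $S$. There are $(\tau-1)|S|+2$ marked vertices, and a part avoiding $S$ contains at most one. Thus at least
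$$(\tau-1)(|S|-p)+2\ \ge\ |S|-p+2$$
parts avoid $S$, and each of them weighs at most $1+\varepsilon$. The claim follows.

Consequently, any $[\lambda,c\lambda)$-partition and any connected $k$-partition must have a part of weight at least $\tau>c\lambda$. This proves a). Every connected $k$-partition also has a part with at most one marked vertex. Hence $\max\{\mu,w_{\max}\}<\lambda$, which proves b). □

### 3.2 Pairing light sets

To attain the lower bound, we cut the graph into small connected sets and combine these by matchings. Fix $\lambda>0$. A vertex or vertex set is *light* if it weighs less than $\lambda$, and *heavy* otherwise. A *cell* is a light connected set.

Let $F$ be an induced subgraph of $G$ without heavy vertices. It may be disconnected or empty. For a partition $\mathcal C$ of $V(F)$ into cells, define a graph $H$ on the vertex set $\mathcal C$ by joining two cells if they are adjacent in $F$ and their union is heavy. We use the following notation:

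- $\nu$ is the size of a maximum matching of $H$.
- $D$ is the set of cells missed by at least one maximum matching, and $V(D)$ is the union of these cells.
- $A$ is the set of cells outside $D$ that have an $H$-neighbor in $D$.
- The components of $H[D]$ are called *blossoms*.

The Gallai–Edmonds theorem [LP86, Section 3.2] states the following.

**(G1)** Each blossom has a perfect matching after the deletion of any one of its cells, and $H-(D\cup A)$ has a perfect matching.

**(G2)** Every nonempty $Y\subseteq A$ has $H$-neighbors in at least $|Y|+1$ blossoms.

**(G3)** The number of cells missed by a maximum matching is the number of blossoms minus $|A|$.

Together, (G1) and (G3) imply:

**(G4)** Choose one representative cell in each blossom. Any matching of $H$ that matches all of $A$ to representatives extends to a maximum matching that misses exactly the unused representatives.

The set $A$ is a separator made of cells, whereas (1) concerns separators made of vertices. The next definition links the two.

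**Definition 5.** *The cell partition $\mathcal C$ is* reduced *if*

*(R1) whenever a cell of $D$ is adjacent in $F$ to another cell, the two are joined in $H$,*

*(R2) every $a\in A$ contains exactly one vertex, denoted by $s_a$, with a neighbor in $V(D)$.*

**Lemma 6.** *Given $h\ge0$ disjoint heavy connected sets in $F$, one can compute in polynomial time a reduced cell partition of $F$ with $\nu\ge h$.*

*Proof.* Inside each given set, grow a connected subset one vertex at a time until it becomes heavy. The last vertex and the set of earlier vertices are two adjacent cells with a heavy union. Make every remaining vertex of $F$ a cell of its own. This gives a cell partition with $\nu\ge h$.

Let $\delta:=|\mathcal C|-2\nu\ge0$. We show how to modify a partition that is not reduced, without decreasing $\nu$, so that either $\delta$ decreases, or $\delta$ stays the same and $V(D)$ grows. After $O(n^2)$ such steps the partition is reduced.

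Suppose that (R1) fails for $d\in D$ and a cell $b$. Then $b\cup d$ is a cell, and we merge $d$ into $b$. A maximum matching that misses $d$ survives the merge. Thus $\nu$ does not decrease, and $\delta$ decreases.

Now suppose that (R1) holds and (R2) fails. Then some $a\in A$ contains distinct vertices $v_1,v_2$ with neighbors in $V(D)$. Delete an edge of the $v_1$–$v_2$ path in a spanning tree of $F[a]$. This splits $a$ into adjacent cells $a_1\ni v_1$ and $a_2\ni v_2$. Let $A':=(A\setminus\{a\})\cup\{a_1,a_2\}$.

We claim that every nonempty $Y\subseteq A'$ is adjacent in $F$ to cells of at least $|Y|$ blossoms.

- If $Y$ contains neither $a_1$ nor $a_2$, apply (G2) to $Y$.
- If $Y$ contains both, replace them by $a$ and apply (G2).
- If $Y$ contains exactly one and $|Y|\ge2$, omit it and apply (G2).
- If $Y=\{a_i\}$, use the neighbor of $v_i$.

By Hall's theorem, we can choose for each member of $A'$ an adjacent cell of $D$ so that the chosen cells lie in distinct blossoms. Let $d_1$ and $d_2$ be the cells chosen for $a_1$ and $a_2$. By (R1), both $ad_1$ and $ad_2$ are edges of $H$, and so are the pairs chosen for $A\setminus\{a\}$. By (G4), some maximum matching contains $ad_2$ and misses $d_1$. Removing $ad_2$ leaves a matching $M_0$ of size $\nu-1$ that misses $a$, $d_1$, and $d_2$.

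*Case 1: $a_1\cup d_1$ and $a_2\cup d_2$ are both heavy.* Replace $a$ by $a_1$ and $a_2$. There is one more cell, and $M_0\cup\{a_1d_1,a_2d_2\}$ is a matching of size $\nu+1$. Hence $\delta$ decreases.

*Case 2: both sets are light.* Replace $a,d_1,d_2$ by the cells $a_1\cup d_1$ and $a_2\cup d_2$. These are adjacent, and their union contains the heavy set $a\cup d_1$. The edge between them extends $M_0$ to a matching of size $\nu$. There is one cell fewer, so $\delta$ decreases.

*Case 3: exactly one set is light.* By symmetry, let it be $a_1\cup d_1$. Move the vertices of $a_1$ from the cell $a$ to the cell $d_1$, keep the names of all cells, and call the new graph $H'$. Every edge of $H$ not incident with $a$ belongs to $H'$, because no cell other than $a$ has lost vertices. The edge $ad_1$ belongs to $H'$ because $a_1$ and $a_2$ are adjacent and the union of the two cells is unchanged. The edge $ad_2$ belongs to $H'$ by the choice of $d_2$ and the case assumption.

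Thus $M:=M_0\cup\{ad_2\}$ is a maximum matching of $H$ and a matching of $H'$, and it misses $d_1$. If $M$ is not maximum in $H'$, then $\delta$ decreases. So assume that it is maximum.

A vertex of a graph is missed by some maximum matching if and only if it can be reached from a vertex missed by $M$ along an $M$-alternating path of even length, possibly zero. For $d\in D$, take such a path in $H$. If it avoids $a$, it is also a path in $H'$. Otherwise it reaches $a$ after an odd number of edges, because $a\notin D$, and continues with the matching edge $ad_2$. From $a$ onwards all its cells are covered by $M$, so none of them is $d_1$. Replacing the initial segment up to $a$ by the edge $d_1a$ gives an alternating path of even length in $H'$ from $d_1$ to $d$.

Therefore every cell of $D$ remains in $D$. Since $d_1$ has grown, so has $V(D)$. □

### 3.3 Attaining the lower bound

All parts that we construct have the following shape.

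**Definition 7.** *A* $c$-star *is a vertex set partitioned into a* center *and at most $c-1$* branches. *The center is a cell or a single vertex, and each branch is a cell adjacent to the center.*

The next lemma assembles cells into stars. It allows a set $Z$ of vertices to be kept aside.

**Lemma 8.** *Let $c\ge\tau$ be an integer, let $X$ be the set of heavy vertices, and let $Z\subseteq V\setminus X$. Let $\mathcal C$ be a reduced cell partition of $F=G-X-Z$ such that no cell of $D$ is adjacent to $Z$. Then $V\setminus Z$ can be partitioned into exactly $\nu+|X|$ heavy $c$-stars and at most one further cell. If $Z\neq\emptyset$, no further cell is needed.*

*Proof.* Let $S:=X\cup\{s_a:a\in A\}$. The union of the cells of a blossom is connected. By (R1), (R2), and the assumption on $Z$, all its outside neighbors lie in $S$.

For a family $\mathcal K$ of blossoms, let $N(\mathcal K)\subseteq S$ be the set of these neighbors. Each member of $\mathcal K$ forms a component of $G-N(\mathcal K)$, so (1) gives
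$$|\mathcal K|\le(c-1)|N(\mathcal K)|+1.$$
If $Z\ne\emptyset$, then $G-N(\mathcal K)$ has an additional component that meets $Z$, and the term $+1$ can be dropped.

Let $B_c$ be the bipartite graph with the blossoms on one side and $c-1$ copies of each $s\in S$ on the other. A blossom is joined to the copies of $s$ if one of its cells is adjacent to $s$. By the defect form of Hall's theorem, a maximum matching of $B_c$ misses at most one blossom, and none if $Z\ne\emptyset$.

By (G2) and Hall's theorem, $B_c$ also has a matching that covers one copy of every $s_a$. We enlarge it to a maximum matching along augmenting paths, which keeps these copies covered.

In a blossom matched to a copy of $s$, choose a representative cell adjacent to $s$ and assign it to $s$. If a blossom is unmatched, choose any representative in it. This is the further cell. We form three kinds of parts.

1. Each $x\in X$ is the center of a heavy $c$-star whose branches are the cells assigned to $x$.
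2. Each $a\in A$ is the center of a $c$-star whose branches are the cells assigned to $s_a$. There is at least one branch, so this star is heavy by (R1).
3. By (G1), the cells that are neither representatives nor in $A$ have a perfect matching in $H$. Each of its edges gives a heavy 2-star.

By (G4), the parts of the last two kinds number exactly $\nu$. □

With $Z=\emptyset$, the two lemmas give Algorithm 1.

**Algorithm 1:** BalancedStarPartition$(G,w,\lambda)$

**Input:** graph $G$, weights $w$, $\lambda\ge w_{\max}$
**Output:** a connected partition of $V$

1. $X\leftarrow$ set of heavy vertices
2. $\mathcal C\leftarrow$ reduced cell partition of $G-X$ (Lemma 6 with $h=0$)
3. $c\leftarrow$ least integer $\ge2$ such that $B_c$ has a matching missing at most one blossom
4. **return** the partition built from $B_c$ in the proof of Lemma 8

**Theorem 9.** *Let $G$ have arbitrary positive node weights.*

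*a) For every $\lambda\ge w_{\max}$, Algorithm 1 computes in polynomial time a $[\lambda,\tau\lambda)$-partition whose parts are $\tau$-stars.*

*b) For every $k\le n$, the max-min CVP has an optimal solution in which every part weighs at most $(\tau-1)\mu+\max\{\mu,w_{\max}\}$.*

*Proof.* a) The proof of Lemma 8 shows that line 3 finds some $c\le\tau$. That proof uses $c\ge\tau$ only to obtain the matching, so line 4 is well defined. At most one part is light. Centers weigh at most $\lambda$ and branches weigh less than $\lambda$, so every part weighs less than $\tau\lambda$.

b) Choose $\lambda>\mu$ such that no vertex set has weight in $(\mu,\lambda)$. Then a set is light exactly if it weighs at most $\mu$. Call a set *tight* if it weighs exactly $\mu$.

Among all families of $k$ disjoint connected sets of weight at least $\mu$, take one with the smallest number $t$ of tight members. We have $t\ge1$, since otherwise the family could be enlarged to a solution of value greater than $\mu$. Let $Z$ be the union of the tight members. It is disjoint from the set $X$ of heavy vertices.

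At most $|X|$ of the $k-t$ heavy members meet $X$. Applying Lemma 6 to the others gives a reduced cell partition of $G-X-Z$ with $\nu+|X|\ge k-t$.

The edges of any maximum matching of $H$, together with the vertices of $X$, give $\nu+|X|$ disjoint heavy connected sets outside $Z$. If there were more than $k-t$ of them, we could form a family with fewer tight members. Hence $\nu+|X|=k-t$.

Suppose that a cell $d\in D$ is adjacent to a tight member $U$. A maximum matching that misses $d$, together with $X$, gives $k-t$ disjoint heavy connected sets outside $Z\cup d$. Adding the heavy set $U\cup d$ and the other $t-1$ tight members contradicts the choice of $t$.

So Lemma 8 applies with $Z\ne\emptyset$, and it partitions $V\setminus Z$ into $k-t$ heavy $\tau$-stars. Together with the tight members, they form an optimal solution. Every center weighs at most $\max\{\mu,w_{\max}\}$ and every branch weighs at most $\mu$, which gives the bound. □

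Theorems 4 and 9 combine to an exact characterization.

**Corollary 10.** *For a connected graph $G$ with at least three vertices and a real number $c>1$, the following are equivalent.*

*i) $c\ge\tau(G)$.*

*ii) For all weights and all $\lambda\ge w_{\max}$, the graph $G$ has a $[\lambda,c\lambda)$-partition.*

*iii) For all weights and all $k\le n$, some optimal solution of the max-min CVP has no part heavier than $c\max\{\mu,w_{\max}\}$.*

*In particular, the smallest such $c$ is an integer and equals $\Delta^*-1$ or $\Delta^*$.*

Since $\max\{\mu,w_{\max}\}\le W^*$, the solution in Theorem 9 b) is optimal for the max-min CVP and at the same time a $\tau$-approximation for the min-max CVP.

Suppose further that $w_{\max}\le\lambda:=w(G)/(\tau k)$. A $[\lambda,\tau\lambda)$-partition then has more than $k$ parts, so $\mu\ge\lambda\ge w_{\max}$. Hence all parts in Theorem 9 b) have weight in $[\mu,\tau\mu]$. This carries the ratio two of [CWC13] from line graphs to all graphs with $\tau=2$, including all 1-tough graphs.

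We close the section with a remark on complexity. Algorithm 1 performs $O(n^2)$ computations of matchings and Gallai–Edmonds decompositions, and it does not need to know $\tau$. Computing $\tau$ is in fact NP-hard under Turing reductions. A graph with at least four vertices is 1-tough exactly if, for every vertex $v$, the graph $G-v$ is connected and $\tau(G-v)=2$. Recognizing 1-tough graphs is coNP-complete [BHS90].

## 4 The exact gain of a second stage

We now turn to the open question of [BES19, Section 3.2]. For the min-max CVP we set
$$\lambda:=\max\Big\{w_{\max},\frac{w(G)}k\Big\}\le W^*.$$
For integers $c\ge2$ we define
$$\rho(c):=1+\frac{\lfloor c^2/4\rfloor}{c-1}.$$
We have $2\le\rho(c)\le(c+6)/4$. The values for $c=2,\dots,6$ are $2,\ 2,\ \frac73,\ \frac52,\ \frac{14}5$.

### 4.1 Splitting the heaviest part

The algorithm BalancedTreePartition of [BES19] roots a spanning tree of maximum degree $\Delta$ at a vertex of smaller degree. It works from the leaves to the root and cuts off a subtree as soon as that subtree is heavy. Each resulting part is a $\Delta$-star. Its center is its top vertex, and its branches are the subtrees at the remaining children of that vertex.

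A partition with at most one light part has $m\le k$ parts, because $(m-1)\lambda<w(G)\le k\lambda$. Algorithm 2 makes use of the $k-m$ spare parts.

**Algorithm 2:** SplitHeaviest$(\mathcal P,k)$

**Input:** a partition $\mathcal P$ of $V$ into $c$-stars, at most one of them light
**Output:** a connected partition with at most $k$ parts

1. **while** $|\mathcal P|<k$ and some part weighs at least $2\lambda$ **do**
2. &emsp; $P\leftarrow$ a heaviest part
3. &emsp; remove a heaviest branch from $P$ and make it a new part
4. **return** $\mathcal P$

A part of weight at least $2\lambda$ always has a branch, since its center weighs at most $\lambda$. On the output of BalancedTreePartition, line 3 deletes an edge of the heaviest tree that minimizes the weight of the heavier side.

**Proposition 11.** *Every part returned by Algorithm 2 weighs less than $\rho(c)\lambda$.*

*Proof.* Scale the weights so that $\lambda=1$, and write $\rho=\rho(c)$. Suppose that a returned part weighs at least $\rho\ge2$. Then there are exactly $k$ parts. Execute lines 2 and 3 once more, which gives $k+1$ parts. The maximum weight never increases, so every removal was made from a part of weight at least $\rho$.

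Consider an input star $P$ from which $j\ge1$ branches were removed. Let $z\le1$ be the weight of its center. Let $b_1\ge\dots\ge b_{c-1}$ be the weights of its branches, padded with zeros. Just before the $j$-th removal we had $z+b_j+\dots+b_{c-1}\ge\rho$. These are the $c-j$ smallest branch weights, so
$$w(P)\ \ge\ z+\frac{c-1}{c-j}(\rho-z)\ \ge\ 1+\frac{c-1}{c-j}(\rho-1)\ =\ 1+\frac{\lfloor c^2/4\rfloor}{c-j}\ \ge\ 1+j.$$

An input star from which nothing was removed weighs at least 1, with at most one exception, which has positive weight. Apart from this exception, every input star thus weighs at least the number of parts it produces. Summing gives $w(G)>k$, which contradicts the choice of $\lambda$. □

**Corollary 12.** *For the min-max CVP with arbitrary positive weights,*

*a) BalancedTreePartition on a spanning tree of maximum degree $\Delta$, followed by Algorithm 2, is a $\rho(\Delta)$-approximation,*

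*b) Algorithm 1 followed by Algorithm 2 is a $\rho(\tau)$-approximation.*

On $K_{1,d+1}$-free graphs with $d\ge3$, this improves the min-max ratio $d$ of [Bor+21] to $\rho(d)$.

### 4.2 Tight examples

We next show that no other way of cutting the tree is better. In our examples the minimum degree spanning tree is unique, so choosing among such trees does not help either.

**Theorem 13.** *Let $\Delta\ge3$ and $0<\varepsilon<1$. For each statement below there is an instance $(G,w,k)$ satisfying it in which $G$ has a unique minimum degree spanning tree $T$, and $T$ has maximum degree $\Delta$.*

*a) Every partition of $T$ into at most $k$ subtrees has a part of weight at least $(\rho(\Delta)-\varepsilon)W^*$.*

*b) We have $w_{\max}\le w(G)/(\Delta k)$, and every partition of $T$ into $k$ subtrees has a part of weight at most $\mu/(\Delta-\varepsilon)$.*

*Here $W^*$ and $\mu$ are the optimal values in $G$.*

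*Proof.* For integers $N\ge3$ and $q\ge2$, we construct a tree $T_0$ as follows. Take a path with $N$ vertices and attach a new vertex, called a *hub*, to each of them. Attach $\Delta-1$ *legs* to every hub. A leg is a path with $q$ vertices, joined to the hub at one end, together with one pendant vertex at each of its $q$ vertices. We call these pendant vertices *tips*.

Obtain $T$ by attaching $\Delta-\deg_{T_0}(v)$ new leaves to every vertex $v$ of $T_0$. Leaves attached to a leg are counted as part of that leg. Obtain $G$ from $T$ by joining every two tips.

A spanning tree of $G$ with maximum degree at most $\Delta$ contains all edges to the new leaves. After these leaves are deleted, every tip has degree one. Two leaves of a tree with at least three vertices are never adjacent, so no edge between tips is used. The spanning tree therefore equals $T$.

We specify the weights of hubs and tips below. All other vertices receive very small positive weights, of total $\eta$.

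a) Let
$$j:=\lfloor\Delta/2\rfloor,\qquad x:=\frac{j}{\Delta-1}\le1,\qquad q:=Nj-1,\qquad k:=N+q.$$
Note that $\rho(\Delta)=1+(\Delta-j)x$. Hubs get weight 1 and tips get weight $x/q$.

For each $i\le q$, the $i$-th tips of all legs form a clique of weight $Nj/q=1+1/q$. These $q$ cliques and the $N$ hubs can be enlarged to a connected $k$-partition. Hence $W^*\le1+1/q+\eta$.

Now consider a partition of $T$ into subtrees of weight less than $\rho(\Delta)$. Call a leg *intact* if it lies entirely in the part containing its hub. Every other leg contains a whole part.

A part with $r\ge1$ hubs and $\ell$ intact legs weighs at least $r+\ell x\ge1+(r+\ell-1)x$. Therefore $r+\ell\le\Delta-j$. Let $p\le N$ be the number of parts that contain a hub. There are $N\Delta$ hubs and legs in total, so at least $N\Delta-p(\Delta-j)$ legs are not intact. The number of parts is thus at least
$$p+N\Delta-p(\Delta-j)\ \ge\ N(j+1)\ =\ k+1.$$
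So every partition of $T$ into at most $k$ subtrees has a part of weight at least $\rho(\Delta)$. Choosing $N$ large and $\eta$ small proves a).

b) Let $q:=N$ and $k:=N+1$. Tips get weight $1/N$ and hubs get weight $1-2/N$, which equals $w_{\max}$ for small $\eta$.

Take two tips from every leg. Together they form a clique of weight $2(\Delta-1)\ge\Delta$. Each hub, together with the paths of its legs and their remaining tips, forms a connected set of weight at least $\Delta(1-2/N)$. These $k$ sets are disjoint, so
$$\frac{w(G)}k\ \ge\ \mu\ \ge\ \Delta\Big(1-\frac2N\Big)\ =\ \Delta w_{\max}.$$
On the other hand, a partition of $T$ into $N+1$ subtrees has a part without a hub. This part meets at most one leg and weighs at most $1+\eta$. Again we choose $N$ large and $\eta$ small. □

For $\Delta\ge3$, the worst-case min-max ratio of the two-stage algorithm is therefore exactly $\rho(\Delta)$. The max-min ratio $\Delta$ of [BES19] cannot be improved by any method that only cuts this tree.

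Finally, suppose that all edges of $G$ may be used. Even then, a min-max guarantee measured against $\lambda$ can improve on $\rho(\tau)$ by at most one, on any graph.

**Proposition 14.** *For every $G$ and every $\varepsilon>0$, there are weights $w$ and an integer $k\le n$ with $W^*\ge(\rho(\tau)-1-\varepsilon)\lambda$.*

*Proof.* For $\tau\le3$ this follows from $W^*\ge\lambda$. Otherwise let $t:=\tau-2$, $j:=\lfloor t/2\rfloor$, and $x:=j/t$, and take a set $S$ satisfying (2). Give weight 1 to the vertices of $S$, and weight $x$ to one vertex in each of $t|S|$ components of $G-S$. These weights sum to $k:=(j+1)|S|$. The other vertices get positive weights of total at most $\eta$, so that $\lambda\le1+\eta$. We ignore these small weights in the following lower bound.

In a connected partition with at most $k$ parts, let $p\le|S|$ parts meet $S$. Every other part weighs at most $x$. Hence one of the $p$ parts weighs at least
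$$\frac{k-(k-p)x}{p}\ \ge\ (j+1)(1-x)+x\ =\ 1+\frac{\lfloor t^2/4\rfloor}{t}\ \ge\ 1+\frac{\lfloor t^2/4\rfloor}{t+1}\ =\ \rho(\tau)-1.$$
Choosing $\eta$ small completes the proof. □

## References

[AK82] Atsushi Amahashi and Mikio Kano. "On factors with given components". In: *Discrete Mathematics* 42 (1982), pp. 1–6.

[BES19] Ralf Borndörfer, Ziena Elijazyfer, and Stephan Schwartz. *Approximating Balanced Graph Partitions*. ZIB Report 19-25. Zuse Institute Berlin, 2019.

[BHS90] Douglas Bauer, S. Louis Hakimi, and Edward Schmeichel. "Recognizing tough graphs is NP-hard". In: *Discrete Applied Mathematics* 28 (1990), pp. 191–195.

[Bor+21] Ralf Borndörfer, Katrin Casel, Davis Issac, Aikaterini Niklanovits, Stephan Schwartz, and Ziena Zeif. "Connected $k$-partition of $k$-connected graphs and $c$-claw-free graphs". In: *APPROX/RANDOM*. 2021. arXiv:2107.04837.

[Cas+21] Katrin Casel, Tobias Friedrich, Davis Issac, Aikaterini Niklanovits, and Ziena Zeif. "Balanced crown decomposition for connectivity constraints". In: *European Symposium on Algorithms*. 2021. arXiv:2011.04528.

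[CWC13] An-Chiang Chu, Bang Ye Wu, and Kun-Mao Chao. "A linear-time algorithm for finding an edge-partition with max-min ratio at most two". In: *Discrete Applied Mathematics* 161.7-8 (2013), pp. 932–943.

[Las78] Michel Las Vergnas. "An extension of Tutte's 1-factor theorem". In: *Discrete Mathematics* 23 (1978), pp. 241–255.

[LP86] László Lovász and Michael D. Plummer. *Matching Theory*. North-Holland, 1986.

[Win89] Sein Win. "On a connection between the existence of $k$-trees and the toughness of a graph". In: *Graphs and Combinatorics* 5 (1989), pp. 201–205.
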